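# A Fourth-Root Tradeoff between Qubits and Queries for Reading High-Dimensional Inner Products to High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel swap test in Shao's quantum model of multilayer perceptron computes many inner products in superposition on few qubits. We determine what it costs to read them all, at high precision and in high dimension.

Let $N$ unknown real unit vectors of dimension $m$ be given by controlled state-preparation unitaries and their inverses. Assume that $\epsilon\le N^{-C_0}$ for a large absolute constant $C_0$, and that $m\ge\epsilon^{-2}$. We prove that an algorithm with $S$ qubits needs $\tilde\Omega(M/(\epsilon S^{1/4}))$ queries to estimate any prescribed $M$ of the pairwise inner products to precision $\epsilon$. This holds even with intermediate measurements, unlimited classical memory and unlimited coherence time.

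A matching algorithm shows that the whole Gram matrix costs $\tilde\Theta(N^2/(\epsilon S^{1/4}))$ queries for $C\log(Nm)\le S\le N^2$. In the same regime, we obtain the cost, up to logarithmic factors, of reading a hidden layer on a batch of samples and of reading the Hebbian weights of a Hopfield network with real patterns.

## 1. Introduction

Much of the work in a neural network consists of inner products. The hidden layer of a multilayer perceptron (MLP) pairs every training sample with every weight vector. Hebb's rule for a Hopfield network pairs every neuron with every other neuron.

In Shao's model [1], the vectors are stored as amplitudes, so each takes only logarithmically many qubits. One inner product can be estimated to precision $\epsilon$ with $O(1/\epsilon)$ state preparations [2]. The parallel swap test of [1] treats many pairs at the same cost, but its output is a quantum state. When the numbers themselves are wanted, [1] counts one swap test for each pair. Since the pairs in a network share their vectors, one may hope to read them much faster while still using few qubits.

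With many qubits, such savings are known for related tasks. Building on quantum gradient estimation [3, 4], Huggins et al. [5] estimate $M$ known observables with $\tilde O(\sqrt M/\epsilon)$ preparations of one state and $O(M\log(1/\epsilon))$ additional qubits; see also [6]. They show how to trade qubits for queries, but their lower bound does not depend on memory. Additional qubits are not always needed. Haah et al. [7] obtain optimal $1/\epsilon$ scaling in unitary tomography without them, by feeding classical estimates back into the circuit.

Existing memory lower bounds do not rule out such feedback in our problem. The time–space tradeoffs for matrix products in [8, 9] charge classical and quantum memory alike, so they say nothing about qubits once the answer can be stored classically. Bounds that charge only qubits are known for learning from copies of a state [10] and for ancilla-free forward queries [11]. The hybrid bounds of [12] limit the number of coherent queries instead. We know of no earlier bound for reading inner products that charges only qubits and allows controlled and inverse queries.

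In this paper, we prove such a bound. It needs two assumptions: $\epsilon\le N^{-C_0}$, where $N$ is the number of vectors and $C_0$ is a large absolute constant, and dimension $m\ge\epsilon^{-2}$. Under these assumptions, **$S$ qubits save at most a factor $\tilde O(S^{1/4})$ over separate swap tests**, whichever pairs are requested. The bound is attained for the full Gram matrix. For example, when $m$ and $1/\epsilon$ are polynomial in $N$, the costs are as follows.

| Qubits | Queries for all pairwise inner products |
|---|---|
| $\Theta(\log N)$ | $\tilde\Theta(N^2/\epsilon)$ |
| $N$ | $\tilde\Theta(N^{7/4}/\epsilon)$ |
| $N^2$ or more | $\tilde\Theta(N^{3/2}/\epsilon)$ |

The hard inputs are small perturbations of a random orthonormal frame. We first show that a long block of queries is only weakly sensitive to a typical perturbation, whatever $S$-qubit state it starts from. We then show that classical records do not help the algorithm to beat this typical sensitivity, on average over the computation.

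Section 2 fixes the model and gives the algorithm. Section 3 bounds the sensitivity of a block of queries, and Section 4 converts sensitivity into information. Section 5 proves the lower bound. Section 6 applies the results to MLP and Hopfield networks.

**Notation.** Throughout, $N\ge2$, $\mathbf i=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ denotes absolute constants that may change from line to line. Exponents written as $O(1)$ are absolute, and tildes hide powers of $\log N$. Entropy $\mathcal H$ and mutual information $\mathcal I$ are measured in nats.

## 2. Reading inner products in parallel

Let $v_1,\dots,v_N\in\mathbb R^m$ be unit vectors. A *query* is a controlled application of
$$\sum_i|i\rangle\langle i|\otimes\mathcal O_i,\qquad \mathcal O_i|0\rangle=|v_i\rangle,$$
or of its inverse. This is the access used by the parallel swap test. An algorithm must work for every choice of such unitaries $\mathcal O_i$, and we count its queries in the worst case.

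An *$S$-qubit algorithm* has a memory of $S$ qubits, which includes the query registers. Between queries it may apply any quantum operation with finitely many classical outcomes. The operation may depend on all earlier outcomes. Classical storage and computation are free.

**Theorem 1.** *Let $I_1,I_2\subseteq\{1,\dots,N\}$ have sizes $d$ and $n$. Let $0<\epsilon\le1/2$ and $S\ge C\log(Nm)$. There is an $S$-qubit algorithm that, with probability at least $2/3$, estimates all $\langle v_i|v_j\rangle$ with $i\in I_1$, $j\in I_2$ to precision $\epsilon$. It uses*
$$O\!\left(\frac{dn\log N}{\epsilon\min\{S^{1/4},\sqrt d,\sqrt n\}}\right)$$
*queries.*

The algorithm combines standard ideas: gradient estimation with a random matrix bound, as in [6], and robust phase estimation [13].

*Proof.* Put $k=\min\{\lfloor\sqrt{S/2}\rfloor,d,n\}$ and cover $I_1\times I_2$ by at most $4dn/k^2$ squares of size $k\times k$. Fix one square and write $a_{ij}=\langle v_i|v_j\rangle$. Let $|L\rangle=k^{-1/2}\sum_i|i\rangle|v_i\rangle$, summed over its rows, and define $|R\rangle$ similarly from its columns.

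For a suitable constant $c_0$, all but a fraction $10^{-6}$ of the sign matrices $\xi\in\{\pm1\}^{k\times k}$ satisfy $\|\xi\|\le c_0\sqrt k$ [14, Theorem 4.4.5]. For these matrices,
$$\langle L|\Big(\frac{\xi}{c_0\sqrt k}\otimes I\Big)|R\rangle=\frac1{c_0k^{3/2}}\sum_{ij}\xi_{ij}a_{ij}.\tag{1}$$

Store $\xi$ in $k^2$ qubits and dilate $\xi/(c_0\sqrt k)$ to a unitary, using the zero matrix for the exceptional $\xi$. Two queries then give a block-encoding of a diagonal Hamiltonian $h$ with entries (1). By [15], $e^{\mathbf i\tau h}$ can be implemented to any fixed error with $O(1+|\tau|)$ uses of this block-encoding and $O(1)$ further qubits.

> **Algorithm 1: Reading a $k\times k$ square of inner products**
>
> **Step 1.** Put $l_0=\lceil\log_2(1/\epsilon)\rceil$. For each $l=0,\dots,l_0$, repeat Steps 2 and 3 a total of $C(\log N+l_0-l+1)$ times.
>
> **Step 2.** Prepare the uniform superposition over $\xi$ and apply $e^{\mathbf i\tau h}$ with $\tau=2^{l-1}c_0k^{3/2}$.
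>
> **Step 3.** Measure all $k^2$ qubits, in the Pauli $X$ basis in half of the repetitions and in the Pauli $Y$ basis in the others.
>
> **Step 4.** Estimate each $2^la_{ij}$ modulo $2\pi$, and combine the estimates in increasing order of $l$.

The state in Step 2 is within $0.01$ of the product state whose qubit $(i,j)$ has relative phase $2^la_{ij}$. By Hoeffding's inequality, this phase is found to within $1/2$, except with probability $N^{-4}2^{l-l_0-1}$. Since $|a_{ij}|\le1$, the successive phases determine $a_{ij}$ to within $2^{-l_0-1}$. A union bound gives the stated success probability.

Each square uses $k^2+O(\log(Nm))$ qubits and $O(k^{3/2}\epsilon^{-1}\log N)$ queries. ∎

## 3. Sensitivity of a block of queries

### 3.1. The hard inputs

Partition $\{1,\dots,N\}$ into *rows* $I_1$ and *columns* $I_2$. Let $G\subseteq I_1\times I_2$ be a set of $M\ge1$ pairs, with at most $\Delta$ pairs in each row.

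Put $p=m-1$ and identify $\mathbb R^p$ with the orthogonal complement of $|0\rangle$. For a real $p\times N$ matrix $X=(x_1,\dots,x_N)$, define
$$|u_i\rangle=|x_i\rangle-|0\rangle,\qquad \mathcal O(X)=I-\sum_i\Pi_i\otimes|u_i\rangle\langle u_i|.$$
Here $\Pi_i$ projects onto the states with the control switched on and index $i$. If the $x_i$ are unit vectors, then $\mathcal O(X)$ is a valid query and is its own inverse.

Let $F=(f_1,\dots,f_N)$ be an orthonormal frame in $\mathbb R^p$, let $s\in\{\pm1\}^G$, and let $\delta>0$ be small. The input $X^s=(v_1,\dots,v_N)$ is
$$v_j=f_j\quad(j\in I_2),\qquad v_i=\sqrt{1-\delta^2\deg(i)}\,f_i+\delta\sum_{j:\,ij\in G}s_{ij}f_j\quad(i\in I_1),\tag{2}$$
where $\deg(i)$ is the number of pairs in row $i$. Thus $\langle v_i|v_j\rangle=\delta s_{ij}$ for $ij\in G$.

Fix $q=N^8$. A *block* is a map $U=U_q$, where
$$U_t(X)=W_t\,\mathcal O(X)\,W_{t-1}\cdots\mathcal O(X)\,W_0$$
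and the $W_t$ are isometries independent of $X$. The domain of $W_0$ consists of $S$ qubits. The later spaces may have any finite dimension. Define
$$D_{ij}(X)=\sum_{t=0}^{q-1}U_t^\dagger\big(\Pi_i\otimes|x_j\rangle\langle u_i|\big)U_t,\qquad H(s;X)=-\mathbf i\sum_{ij\in G}s_{ij}\big(D_{ij}-D_{ij}^\dagger\big).$$
The matrix $H(s;X)$ is Hermitian and linear in $s\in\mathbb R^G$.

At $X=F$, the reflection with index $i$ fixes $f_j$ for $j\ne i$ and negates $u_i$. Therefore
$$\mathcal O(F)\mathcal O(X^s)=I-\delta\sum_{ij\in G}s_{ij}\Pi_i\otimes\big(|f_j\rangle\langle u_i|-|u_i\rangle\langle f_j|\big)+O(N\delta^2).$$
Put $\eta=Cq\sqrt N\delta$ and suppose that $\eta\le1/2$. Expanding the product of the $q$ queries gives
$$\|U(X^s)-U(F)\|\le\eta,\qquad \|U(F)^\dagger U(X^s)-I+\mathbf i\delta H(s;F)\|\le\eta^2.\tag{3}$$
Since the $\Pi_i$ are orthogonal and the $f_j$ are orthonormal, we always have
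$$\|H(s;F)\|\le3q\sqrt\Delta.\tag{4}$$

### 3.2. The fourth-root bound

For a random frame, $\sqrt\Delta$ can be replaced by about $S^{1/4}$. The bound concerns the operator norm, so it allows the initial state of the block to depend arbitrarily on $F$ and $s$.

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. Let $S\le N^2$ and $p\ge N^{C_1}$. For every block, a Haar-random frame $F$ and independent uniform signs $s$ satisfy*
$$\mathbb E\|H(s;F)\|\le CqS^{1/4}\log N.$$

The proof regards queries as creating and removing particles in a purification of the input. This viewpoint comes from Zhandry's compressed oracles [16]. The counting in Step 2 resembles the proof of Littlewood's $4/3$ inequality.

*Proof.* We first take $X=Z/\sqrt p$, where $Z$ is a standard Gaussian $p\times N$ matrix. We regard $\mathcal O$, $U$ and $D_{ij}$ as multiplication operators on vector-valued polynomials in $Z$, with the Gaussian $L^2$ norm.

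**Step 1. Exchanging rows and columns.** Let $a_{\mu i}=\partial/\partial Z_{\mu i}$ be the annihilation operators, so that $Z_{\mu i}=a_{\mu i}+a_{\mu i}^\dagger$. The Hermite polynomials of degree $l$ span the $l$-particle space, which is the symmetric subspace of $(\mathbb C^p\otimes\mathbb C^N)^{\otimes l}$. Put
$$E_{ji}=\sum_\mu a_{\mu j}^\dagger a_{\mu i},\qquad E(K)=\sum_{ij}K_{ji}E_{ji}.$$
On the $l$-particle space, $E(K)$ is the sum of the actions of $K$ on the $l$ factors $\mathbb C^N$.

All polynomials below have degree at most $N^{13}$. We write $\approx$ between operators whose difference has norm at most $N^{O(1)}/\sqrt p$ on such polynomials. A large $C_1$ makes these errors negligible.

We have $|x_i\rangle=c_i+\tilde c_i$, where
$$c_i=p^{-1/2}\sum_\mu|\mu\rangle a^\dagger_{\mu i},\qquad \tilde c_i=p^{-1/2}\sum_\mu|\mu\rangle a_{\mu i}.$$
The commutation relations give $\tilde c_i^\dagger\tilde c_i=E_{ii}/p$ and $c_i^\dagger c_j=\delta_{ij}+E_{ji}/p$. Hence
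$$|x_i\rangle\approx c_i,\qquad \langle x_i|x_j\rangle\approx\delta_{ij},\qquad \mathcal O^2\approx I.\tag{5}$$
They also give $[E_{ji},|x_l\rangle]\approx\delta_{il}|x_j\rangle$ and $[E_{ji},\langle x_l|]\approx-\delta_{jl}\langle x_i|$. For $i\ne j$, it follows that
$$\mathcal OE_{ji}\mathcal O-E_{ji}\approx\mathcal O[E_{ji},\mathcal O]\approx-\Pi_i\otimes|x_j\rangle\langle u_i|-\Pi_j\otimes|u_j\rangle\langle x_i|.$$
The $W_t$ commute with $E_{ji}$, so the sum over the queries telescopes:
$$D_{ij}\approx-D_{ji}^\dagger+E_{ji}-U^\dagger E_{ji}U.\tag{6}$$

**Step 2. The particles created by the block.** We now control the last term of (6). For a matrix $B$, let $r_1(B)$ and $r_2(B)$ be the largest norms of a row and of a column. Let $\Phi$ be a unit vector of degree at most $3S$, possibly entangled with a further register.

Let $K$ be Hermitian with $\|K\|\le1$. Conjugation by $e^{E(K)}$ acts as
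$$a^\dagger_{\mu i}\mapsto\sum_j(e^K)_{ji}a^\dagger_{\mu j},\qquad a_{\mu i}\mapsto\sum_j(e^{-K})_{ij}a_{\mu j}.$$
By (5), it moves each $|x_i\rangle$ and $\langle x_i|$ by at most $r_1(K)+\|K\|^2$, up to negligible error. Since the $\Pi_i$ are orthogonal, the conjugate of $\mathcal O$ has norm at most $1+C(r_1(K)+\|K\|^2)+N^{O(1)}/\sqrt p$. Thus
$$\|e^{E(K)}U\Phi\|\le2\exp\big(Cq\,r_1(K)+Cq\|K\|^2+3S\|K\|\big).\tag{7}$$

For the analysis only, measure $U\Phi$ as follows. First measure the particle number $l$, which is at most $3S+2q\le3q$. Then measure each factor $\mathbb C^N$ with the uniform POVM $N|\phi\rangle\langle\phi|\,d\phi$. From the outcomes, form the usual tomographic estimator [17]
$$\rho=\sum_{k=1}^l\big((N+1)|\phi_k\rangle\langle\phi_k|-I\big).$$
Denote the resulting POVM by $\Xi(d\rho)$. The identity
$$N(N+1)\int\langle\phi|K|\phi\rangle\,|\phi\rangle\langle\phi|\,d\phi=K+(\operatorname{tr}K)I$$
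shows that
$$E_{ji}=\int\rho_{ij}\,\Xi(d\rho).\tag{8}$$

Suppose that $K\preceq K'$ are Hermitian and $3N\|K\|\le1$. One particle contributes a number $y$ to $\operatorname{tr}K\rho$, with $|y|\le3N\|K\|$. Since $e^y\le1+y+y^2$, the one-particle operator representing $e^y$ is at most
$$I+K+9N^2\|K\|^2I\preceq\exp\big(K'+9N^2\|K\|^2I\big).$$
Taking tensor powers, we get
$$\mathbb E\,e^{\operatorname{tr}K\rho}\le e^{27qN^2\|K\|^2}\,\|e^{E(K')/2}U\Phi\|^2.\tag{9}$$

Let $B\ne0$ be an $I_1\times I_2$ matrix with entries in $\{0,\pm1,\pm\mathbf i\}$. Write $r_1=r_1(B)$, $r_2=r_2(B)$ and $\tau=\sqrt{r_2/r_1}$. Choose
$$K=N^{-4}\begin{pmatrix}0&B\\B^\dagger&0\end{pmatrix},\qquad K'=N^{-4}\begin{pmatrix}\tau(BB^\dagger)^{1/2}&0\\0&\tau^{-1}(B^\dagger B)^{1/2}\end{pmatrix}.$$
The singular value decomposition of $B$ shows that $K\preceq K'$. Moreover,
$$\|K\|\le N^{-3}/2,\qquad \|K'\|\le N^{-2},\qquad r_1(K')=N^{-4}\sqrt{r_1r_2}.$$
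Since $r_1r_2\ge1$, (7) and (9) give $\mathbb Ee^{\operatorname{tr}K\rho}\le\exp(CN^4\sqrt{r_1r_2})$. Define
$$\Lambda(\rho)=\max_B\frac{\operatorname{Re}\sum_{ij}\overline{B_{ij}}\rho_{ij}}{\sqrt{r_1(B)r_2(B)}}.$$
Jensen's inequality and a sum over the at most $5^{N^2}$ matrices $B$ give $\mathbb E\exp(2N^{-4}\Lambda)\le\exp(CN^4)$. Therefore
$$\mathbb E\Lambda\le CN^8=Cq.\tag{10}$$

Now select any $k$ positions in $I_1\times I_2$. Group the rows according to the dyadic interval $[h,2h)$ that contains their number of selected positions. For one group, choose $B$ supported on its selected positions, with $\operatorname{Re}\overline{B_{ij}}\rho_{ij}\ge|\rho_{ij}|/\sqrt2$ there. The group has at most $k/h$ rows, so $r_1(B)^2\le2h$ and $r_2(B)^2\le k/h$. There are $O(\log N)$ groups. Hence, for every $k$,
$$\text{any $k$ of the numbers }|\rho_{ij}|,\ ij\in I_1\times I_2,\text{ have sum at most }Ck^{1/4}\Lambda(\rho)\log N.\tag{11}$$

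**Step 3. Vectors of low degree.** Regard also the signs $s_{ij}$ as multiplication operators, and use the Walsh basis $|A\rangle=\prod_{ij\in A}s_{ij}$, $A\subseteq G$. Let $\mathsf P$ project onto the vectors with $|A|\le S$ and Hermite degree at most $3S$. We claim that
$$\|\mathsf PH\mathsf P\|\le CqS^{1/4}\log N.\tag{12}$$

The compression of $s_{ij}$ to $|A|\le S$ is $b_{ij}+b_{ij}^\dagger$, where $b_{ij}$ deletes the pair $ij$. Each nonzero matrix entry is a move between a set $A\not\ni ij$ and the set $A\cup\{ij\}$. Call a row or column *heavy in $A$* if it contains more than $\sqrt S$ pairs of $A$. There are at most $\sqrt S$ heavy rows and at most $\sqrt S$ heavy columns.

Write $b_{ij}+b_{ij}^\dagger=\alpha_{ij}+\beta_{ij}$, where $\alpha_{ij}$ consists of

- the deletions $A\cup\{ij\}\to A$ for which row $i$ is not heavy in $A$;
- the insertions $A\to A\cup\{ij\}$ for which column $j$ is heavy in $A$.

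The diagonal matrix $\sum_j\alpha_{ij}^\dagger\alpha_{ij}$ counts the $\alpha$-moves in row $i$ that leave a given set. There are at most $\sqrt S+1$ deletions and $\sqrt S$ insertions. Similarly, $\sum_i\beta_{ij}\beta_{ij}^\dagger$ counts the $\beta$-moves in column $j$ that arrive at a given set. There are at most $\sqrt S$ deletions and $\sqrt S+1$ insertions. Thus
$$\sum_j\alpha_{ij}^\dagger\alpha_{ij}\preceq3\sqrt S\,I,\qquad\sum_i\beta_{ij}\beta_{ij}^\dagger\preceq3\sqrt S\,I.\tag{13}$$

By (6), it suffices to bound the compressions of the four operators
$$\sum\alpha_{ij}\otimes D_{ij},\qquad\sum\beta_{ij}\otimes D_{ji}^\dagger,\qquad\sum\beta_{ij}\otimes E_{ji},\qquad\sum\beta_{ij}\otimes U^\dagger E_{ji}U.$$

For the first, put $J=\sum\alpha_{ij}\otimes\Pi_i\otimes|x_j\rangle\langle u_i|$. By (5),
$$J^\dagger J\approx\sum_i\Big(\sum_j\alpha_{ij}^\dagger\alpha_{ij}\Big)\otimes\Pi_i\otimes|u_i\rangle\langle u_i|.$$
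So each of the $q$ queries contributes $O(S^{1/4})$, by (13). The same argument, with rows and columns exchanged, applies to the adjoint of the second operator. The third has norm at most $3SN^2\le q$.

For the fourth, put $\beta(\rho)=\sum\rho_{ij}\beta_{ij}$. Entrywise comparison gives $\|\beta(\rho)\|\le2\|\sum|\rho_{ij}|b_{ij}\|$. Also $\sum b_{ij}^\dagger b_{ij}\preceq SI$, so $\|\sum y_{ij}b_{ij}\|\le\sqrt S\,\|y\|$ for every vector $y$.

Apply (11) to the $S$ largest coefficients $|\rho_{ij}|$, and the last inequality to the others. By (11), the $k$-th largest coefficient is at most $Ck^{-3/4}\Lambda\log N$. Since $\sum_{k>S}k^{-3/2}\le2S^{-1/2}$, we obtain
$$\|\beta(\rho)\|\le CS^{1/4}\Lambda(\rho)\log N.$$
For unit vectors $\Phi,\Phi'$ in the range of $\mathsf P$, (8) and Cauchy–Schwarz give
$$\Big|\Big\langle U\Phi',\sum\beta_{ij}\otimes E_{ji}\;U\Phi\Big\rangle\Big|\le\big(\mathbb E_{\Phi'}\|\beta(\rho)\|\big)^{1/2}\big(\mathbb E_{\Phi}\|\beta(\rho)\|\big)^{1/2}.$$
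The expectations refer to the measurement of Step 2. By (10), the right side is at most $CqS^{1/4}\log N$. This proves (12).

**Step 4. An $S$-qubit state carries few particles.** Let $|a\rangle$ be a basis state of the $S$ qubits, viewed as a constant function. We show that
$$\|(I-\mathsf P)H^k|a\rangle\|\le N^{-2}\qquad(0\le k\le S).\tag{14}$$
The Walsh degree is at most $k$, so only the Hermite degree needs attention.

Fix $s$ and let $f(Z)=\langle a'|H^k|a\rangle$. Its Hermite component $f^{(l)}$ of degree $l$ has norm $\|\mathbb E\nabla^lf\|_{\rm F}/\sqrt{l!}$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

Expand $H^k$ into at most $(2qM)^k\le N^{10S}$ words. Each word is a product of fixed contractions, factors $\mathcal O(X)$, and $k$ factors $\Pi_i\otimes|x_j\rangle\langle u_i|$ or their adjoints. It has at most $L=4qS$ positions holding a ket or bra that depends on $X$. A derivative in $Z_{\mu i}$ replaces one of these by $|\mu\rangle/\sqrt p$ or $\langle\mu|/\sqrt p$, or gives zero.

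Fix a word, the indices $i_1,\dots,i_l$ of the derivatives, and the positions on which they act. View the resulting array in $\mu_1,\dots,\mu_l$ as a matrix from the ket indices to the bra indices. Its rank is at most $p^{l/2}$.

Supply each $|\mu\rangle$ from its own input register and send each $\langle\mu|$ to its own output register. This writes the matrix as $p^{-l/2}$ times a product of register permutations and the remaining factors, tensored with identities. With $\kappa=\max\{1,\|x_1\|^2,\dots,\|x_N\|^2\}$, we have $\|\mathcal O(X)\|\le\kappa$ and $\|x_i\|,\|u_i\|\le\sqrt{2\kappa}$. So the matrix has operator norm at most $p^{-l/2}2^{l+S}\kappa^L$, and Frobenius norm at most $p^{-l/4}2^{l+S}\kappa^L$.

The moments of the chi-squared distribution give $\mathbb E\kappa^L\le1+Ne^{L^2/p}\le4N$. Summing over the choices made above, we get
$$\|f^{(l)}\|\le N^{10S}\,N^{l/2}L^l\,p^{-l/4}\,2^{l+S}\,4N\le N^{14S}\big(N^{14}p^{-1/4}\big)^l.$$
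For $p\ge N^{112}$, this is at most $N^{14(S-l)}$. Summing the squares over $l>3S$ and over the $2^S$ values of $a'$ proves (14).

**Step 5. Conclusion.** On the polynomials in question, $H$ has norm at most $CqN^2$. So (12) and (14) give, for $k<S$,
$$\|H^{k+1}|a\rangle\|\le\lambda\|H^k|a\rangle\|+\lambda,\qquad\lambda=CqS^{1/4}\log N.$$
Consequently
$$\mathbb E\|H(s;X)\|^{2S}\le\mathbb E\operatorname{tr}H^{2S}=\sum_a\|H^S|a\rangle\|^2\le2^S(2\lambda)^{2S},$$
and $\mathbb E\|H(s;X)\|\le3\lambda$.

Finally, $F=X(X^TX)^{-1/2}$ is a Haar-random frame, and $\mathbb E\|X^TX-I\|_{\rm F}^2\le2N^2/p$. Hence $\|F-X\|\le p^{-1/4}$, except with probability $2N^2/\sqrt p$. When this holds, replacing one factor at a time gives $\|H(s;F)-H(s;X)\|\le N^{O(1)}p^{-1/4}$. On the exceptional event we use (4). ∎

## 4. Information gained by a block of queries

The next result bounds the gain of information in terms of $H$. It is in the spirit of the small incremental mixing theorem [18]. Because $H$ is linear in the $M$ signs, the main term loses only a factor $\log(2M)$, whatever the number of qubits.

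**Proposition 2.** *Let $s\in\{\pm1\}^M$ have any distribution, with mean $\bar s$, and let $|\psi_s\rangle$ be unit vectors. Let $H(s)=\sum_es_eH_e$ with $H_e$ Hermitian. Suppose that isometries $V,V_s$ and numbers $\delta,w>0$, $0<\eta\le1/2$ satisfy*
$$\|V_s-V\|\le\eta,\qquad\|V^\dagger V_s-I+\mathbf i\delta H(s)\|\le\eta^2,\qquad\mathbb E\|H(s-\bar s)\|\le w,\qquad\|H_e\|\le w.$$
*Then $\sigma_0=\mathbb E|\psi_s\rangle\langle\psi_s|$ and $\sigma_1=\mathbb EV_s|\psi_s\rangle\langle\psi_s|V_s^\dagger$ satisfy*
$$\mathcal H(\sigma_1)-\mathcal H(\sigma_0)\le C\delta w\log(2M)+C\eta^2\big(M+\log(1/\eta)\big).$$

*Proof.* Let $\mathcal K$ be the span of the $|\psi_s\rangle$, and compress the $H_e$ to $\mathcal K$. Let $\Pi'$ project onto the orthogonal complement of $V\mathcal K$ in $V\mathcal K+\operatorname{span}\{V_s|\psi_s\rangle\}$. Both $\dim\mathcal K$ and $\operatorname{rank}\Pi'$ are at most $2^M$. Put
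$$\tau=\sigma_0+\eta^22^{-M}I_{\mathcal K},\qquad\omega=V\tau V^\dagger+\eta^22^{-M}\Pi',\qquad\ell=\ln(2^M/\eta^2).$$
Since $\operatorname{tr}\omega\le1+2\eta^2$, nonnegativity of relative entropy gives $\mathcal H(\sigma_1)\le-\operatorname{tr}\sigma_1\ln\omega+2\eta^2$.

We have $\operatorname{tr}\Pi'\sigma_1\le\eta^2$, $\|\ln\tau\|\le\ell$ and $\delta\|H(s)\|\le2\eta$. The projection of $V^\dagger V_s|\psi_s\rangle$ onto $\mathcal K$ is $(I-\mathbf i\delta H(s))|\psi_s\rangle+O(\eta^2)$. Also $-\operatorname{tr}\sigma_0\ln\tau\le\mathcal H(\sigma_0)$. Therefore
$$\mathcal H(\sigma_1)\le\mathcal H(\sigma_0)+\delta\,\big|\mathbb E\langle\psi_s|[\ln\tau,H(s)]|\psi_s\rangle\big|+O(\eta^2\ell).$$

Since $\tau$ commutes with $\sigma_0$, we may replace $H(s)$ by $H(s-\bar s)$. The expectation is then $f'(0)$, where
$$f(z)=\mathbb E\langle\psi_s|\tau^zH(s-\bar s)\tau^{-z}|\psi_s\rangle.$$
On the imaginary axis, $|f|\le w$.

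The operator $\mathbb E(s_e-\bar s_e)|\psi_s\rangle\langle\psi_s|$ lies between $-2\tau$ and $2\tau$. So it equals $\tau^{1/2}C_e\tau^{1/2}$ with $\|C_e\|\le2$. For $|\operatorname{Re}z|\le1/2$, Hölder's inequality for Schatten norms gives
$$|f(z)|=\Big|\sum_e\operatorname{tr}\big(\tau^{1/2-z}C_e\tau^{1/2+z}H_e\big)\Big|\le4Mw.$$
By the three-lines theorem, $|f(z)|\le w(4M)^{2|\operatorname{Re}z|}$ in this strip. Cauchy's estimate on the circle of radius $1/(2\ln(4M))$ gives $|f'(0)|\le6w\ln(4M)$. ∎

Proposition 1 concerns independent signs, whereas the signs may be strongly correlated once the algorithm's outcomes are known. We remove this difficulty by revealing a little more information. The idea of trading entropy for concentration appears in the decompositions of Eldan [19] and Austin [20].

**Proposition 3.** *Let $s\in\{\pm1\}^M$ have any distribution, and let $g$ be a standard Gaussian vector in $\mathbb R^M$. There is a function $\Gamma$ of $s$ such that*
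$$\mathcal H(\Gamma)\le\tfrac1{100}\,\mathbb E\big\|\mathbb E[s|\Gamma]-\mathbb Es\big\|^2,\tag{15}$$
*and, for every value of $\Gamma$ and every seminorm $\|\cdot\|_*$,*
$$\mathbb E\big[\,\|s-\mathbb E[s|\Gamma]\|_*\;\big|\;\Gamma\,\big]\le C\,\mathbb E\|g\|_*.\tag{16}$$

*Proof.* Among the finitely many partitions of the support, choose one whose label $\Gamma$ maximizes
$$\mathbb E\|\mathbb E[s|\Gamma]-\mathbb Es\|^2-100\,\mathcal H(\Gamma).$$
Comparison with the trivial partition gives (15).

Fix a cell with probability $\nu$ and mean $\bar s$, a unit vector $a$, and $t>0$. Let $\pi$ be the conditional probability that $a\cdot(s-\bar s)\ge t$. Splitting the cell along this event raises the first term by at least $\nu\pi t^2$. It raises the entropy by at most $\nu\pi\ln(e/\pi)$. By maximality, $\pi\le e^{1-t^2/100}$.

Talagrand's comparison inequality [14, Corollary 8.6.3] states that a centered vector $y$ with such tails in all directions satisfies $\mathbb E\sup_{a\in A}a\cdot y\le C\,\mathbb E\sup_{a\in A}a\cdot g$ for every bounded set $A$. This gives (16). ∎

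## 5. The lower bound

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\epsilon\le N^{-C_0}$ and $m\ge\epsilon^{-2}$. Let $I_1,I_2$ partition $\{1,\dots,N\}$, and let $G\subseteq I_1\times I_2$ contain $M\ge1$ pairs, at most $\Delta$ in each row. Suppose that an $S$-qubit algorithm outputs estimates of $\langle v_i|v_j\rangle$ for all $ij\in G$, each correct to precision $\epsilon$ with probability at least $2/3$. Then its number of queries is*
$$T=\Omega\!\left(\frac{M}{\epsilon\,\min\{S^{1/4},\sqrt\Delta\}\,\log^{5/2}N}\right).$$

*Proof.* Put $\gamma=\min\{S^{1/4},\sqrt\Delta\}$. We may assume that $T\le N^2/\epsilon$. Run the algorithm on the input (2), with $\delta=2\epsilon$, a Haar-random $F$ and independent uniform signs $s$.

Refine the operations so that each outcome has a single Kraus operator. The memory $Q$ is then pure, given $F$, $s$ and the outcomes. Pad the algorithm to $T'=\lceil T/q\rceil$ groups of $q$ queries. Given the outcomes $y$ before a group, deferring its measurements turns it into a block in the sense of Section 3. Let $H_y$ be the corresponding matrix, and put
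$$w_y(F)=\mathbb E_g\|H_y(g;F)\|.$$

**Step 1. The outcomes say little about the frame.** We claim that the random outcomes $Y$ before any block satisfy
$$\mathbb E\,w_Y(F)\le Cq\gamma\log^{3/2}N.\tag{17}$$
Write each Gaussian as its modulus times an independent sign. Convexity and $\mathbb E\max_e|g_e|\le C\sqrt{\log N}$ give
$$w_y(F)\le C\sqrt{\log N}\;\mathbb E_s\|H_y(s;F)\|.$$
If $\gamma=\sqrt\Delta$, then (17) follows from (4). Otherwise $S\le N^2$, and Proposition 1 gives the required bound for each fixed $y$ and a Haar-random $F$. It remains to account for the dependence between $Y$ and $F$.

Consider
$$\mathcal I(F,s;Y,Q)=\mathcal I(F,s;Y)+\mathcal I(F,s;Q\,|\,Y).$$
A query changes only the second term, which lies in $[0,S\ln2]$. The other operations cannot increase the sum. Hence $\mathcal I(F;Y)\le(T+q)S\le N^{O(1)}/\epsilon$.

Each $w_y$ is $N^{O(1)}$-Lipschitz on frames in the Frobenius norm. An $L$-Lipschitz function $f$ of a Haar-random element of $SO(p)$, and hence of a Haar-random frame, satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{Ct^2L^2/p}$ [21, Chapter 5]. The variational formula for relative entropy then gives, as in [22],
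$$\mathbb E\,w_Y(F)\le\max_y\mathbb E_Fw_y(F)+N^{O(1)}\sqrt{\mathcal I(F;Y)/p}.$$
Since $p\ge\epsilon^{-2}-1$, the last term is at most $N^{O(1)}\sqrt\epsilon\le1$. This proves (17).

**Step 2. An observer with additional information.** Introduce an observer whose record starts as $R_0=F$. Before block $b+1$, apply Proposition 3 to the law of $s$ given $R_b$, and reveal the label $\Gamma_b$ to the observer. The record $R_{b+1}$ consists of $R_b$, $\Gamma_b$ and the outcomes of that block. The algorithm sees neither $F$ nor the labels, so (17) is unaffected.

Let $\chi_b=\mathcal I(s;R_b,Q)$ after $b$ blocks, so that $\chi_0=0$. Revealing $\Gamma_b$ adds at most $\mathcal H(\Gamma_b|R_b)$ to this quantity. The conditional means of $s$ form a martingale, whose increments are orthogonal. So (15) gives
$$\sum_b\mathcal H(\Gamma_b|R_b)\le\frac1{100}\sum_b\mathbb E\big\|\mathbb E[s|R_b,\Gamma_b]-\mathbb E[s|R_b]\big\|^2\le\frac M{100}.\tag{18}$$

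Now condition on $R_b$ and $\Gamma_b$, which fixes $F$ and $Y$. The memory states form an ensemble of pure states, and its information about $s$ is the entropy of its average. The same is true of the coherent output of the block. Measuring the outcomes cannot increase this information.

By (3), Proposition 2 applies with $V=U(F)$, $V_s=U(X^s)$ and $w=Cw_Y(F)+1$. Indeed, (16) bounds $\mathbb E\|H(s-\bar s)\|$, and Jensen's inequality gives $\|H_e\|\le\sqrt{\pi/2}\,w_Y(F)$.

Since $\eta\le N^{O(1)}\epsilon$, the second term in Proposition 2 is at most $\epsilon$ when $C_0$ is large. Averaging and using (17), we see that each block adds at most $C\epsilon q\gamma\log^{5/2}N$. Together with (18), this gives
$$\chi_{T'}\le M/100+CT'\epsilon q\gamma\log^{5/2}N.$$

**Step 3. The information needed.** The sign of each estimate equals $s_{ij}$ with probability at least $2/3$. The $s_{ij}$ are independent, so Fano's inequality gives
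$$\chi_{T'}\ge M\big(\ln2-\tfrac13\ln3-\tfrac23\ln\tfrac32\big)>M/20.$$
Hence $T'q=\Omega(M/(\epsilon\gamma\log^{5/2}N))$. For large $C_0$ this forces $T'\ge2$, and so $T\ge T'q/2$. ∎

Every graph has a bipartite subgraph with at least half of its edges. So we get the following result.

**Corollary 1.** *Let $\epsilon\le N^{-C_0}$ and $m\ge\epsilon^{-2}$. For any prescribed $M$ unordered pairs of distinct indices, an $S$-qubit algorithm needs $\Omega(M/(\epsilon S^{1/4}\log^{5/2}N))$ queries to estimate their inner products to precision $\epsilon$. In particular, if $S$ is polylogarithmic in $N$, then separate swap tests are optimal up to logarithmic factors.*

**Remark 1.** Some lower bound on $m$ is necessary. Estimating every coordinate of every vector to precision $\epsilon/(3\sqrt m)$ determines all the inner products. This takes $O(\log(Nm))$ qubits and $O(Nm^{3/2}\epsilon^{-1}\log(Nm))$ queries, which is nearly linear in $N$ for constant $m$.

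## 6. Multilayer perceptron and Hopfield network

Consider an MLP with $n$ hidden neurons and a batch of $d$ samples. The samples $\mathbf x^t$ and the weights $\mathbf w_j$ are unknown unit vectors in $\mathbb R^m$, given by the queries of Section 2. The batch learning rules in [1, Section 5] are built from the hidden outputs $y_j^t=\operatorname{sigmoid}(\mathbf x^t\cdot\mathbf w_j)$.

**Corollary 2.** *Let $N=d+n$, $6\epsilon\le N^{-C_0}$, $m\ge\epsilon^{-2}$ and $S\ge C\log(Nm)$. Reading all $y_j^t$ to precision $\epsilon$ with $S$ qubits has query complexity*
$$\tilde\Theta\!\left(\frac{dn}{\epsilon\min\{S^{1/4},\sqrt d,\sqrt n\}}\right).$$

*Proof.* The derivative of the sigmoid lies in $[1/6,1/4]$ on $[-1,1]$. So the task is equivalent to reading the inner products, up to a factor 6 in the precision. Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 with the larger family as the rows, so that $\Delta=\min\{d,n\}$. ∎

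Next, consider a Hopfield network with $N$ neurons and $P$ real patterns. Let $\mathbf v_i\in\mathbb R^P$ list the values of neuron $i$ in the patterns, normalized so that $\|\mathbf v_i\|^2=P$. Hebb's rule gives $w_{ij}=\mathbf v_i\cdot\mathbf v_j/P=\langle v_i|v_j\rangle$ for $i\ne j$.

**Corollary 3.** *Let $\epsilon\le N^{-C_0}$, $P\ge\epsilon^{-2}$ and $S\ge C\log(NP)$. Reading all Hebbian weights to precision $\epsilon$ with $S$ qubits has query complexity*
$$\tilde\Theta\!\left(\frac{N^2}{\epsilon\,\min\{S,N^2\}^{1/4}}\right).$$

*Proof.* Apply Theorem 1 with $I_1=I_2=\{1,\dots,N\}$, and apply Theorem 2 to all pairs across a balanced partition of the neurons. ∎

One query prepares the pattern state $|X\rangle$ of [1, Section 6]. So the lower bound also covers any method that first prepares quantum states of the weights from $|X\rangle$ and then measures them.

## 7. Conclusions

At high precision and in high dimension, the small memory of the model in [1] has a definite price. With polylogarithmically many qubits, inner products cannot be read substantially faster than one at a time, however much classical memory is used. For the full Gram matrix, $S$ qubits save a factor $S^{1/4}$ up to logarithms. The best query complexity is reached only with about one qubit per matrix entry.

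These bounds concern classical read-out. They do not limit algorithms whose final output is a quantum state, or training methods that never compute all the hidden outputs.

Three questions remain. First, our constant $C_0$ is large and has not been optimized, and we do not determine the tradeoff at moderate precision or dimension. Second, the lower bound is for state-preparation queries to real vectors; we do not know whether it holds for $\pm1$ patterns whose entries can be queried directly. Finally, Corollary 1 need not be tight for sparse sets of pairs when $S$ is large, so the exact cost for sparsely connected networks is open.
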